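# A dichotomy for (s, S, p) policies in finite horizon ambiguity and risk averse models with additive demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the finite horizon inventory and pricing model of Chen and Sun, with a fixed ordering cost, exponential utility and an ambiguity set of scenario probabilities. Demand is additive and linear in the price. We prove that an (s, S, p) policy is optimal for all cost and demand data if and only if the worst case expectation over the ambiguity set is a Choquet integral. The criterion does not depend on the risk tolerance, so exponential utility alone never destroys the (s, S, p) structure in this model. For every other ambiguity set we construct nonstationary instances whose number of separate ordering regions is exponential in the horizon. We also show that risk neutrality cannot be dropped from Chen and Sun's theorem on ambiguity sets with a common mean.

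## 1 Introduction

Additive demand is the standard assumption under which a finite horizon inventory and pricing problem with a fixed ordering cost has a simple solution. A risk neutral planner who knows the demand distribution can then follow an (s, S, p) policy (Chen and Simchi-Levi (2004)). She orders up to $S$ when inventory is below $s$, orders nothing otherwise, and sets the price according to the resulting inventory level. The same authors show that this can fail when the noise is multiplicative. One then obtains an (s, S, A, p) policy, which also orders on an unspecified set $A\subset[s,(s+S)/2]$.

Less is known about planners who are averse to risk or ambiguity. For exponential utility, Chen et al. (2007) obtain the (s, S, A, p) structure. Chen and Sun (2009) extend it to ambiguity aversion and show that $A$ disappears in stationary infinite horizon models. In a finite horizon, their Theorem G.2 recovers (s, S, p) optimality for additive demand under two restrictions: the planner is risk neutral, and all distributions in the ambiguity set have the same mean.

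In this paper we determine which ambiguity sets guarantee the (s, S, p) structure for all additive linear demands. They are the sets whose worst case expectation is a Choquet integral, whatever the risk tolerance. On a finite scenario space they include single distributions, probability intervals and total variation balls. For every other set, the set $A$ may need $2^{\lfloor T/2\rfloor-1}$ components in a $T$-period problem. This happens for nontrivial relative entropy and likelihood balls on three or more scenarios. It also happens when risk aversion is combined with two distributions of equal mean, although each of these features is harmless alone.

The difficulty in the positive result is that risk or ambiguity aversion prevents us from separating revenue from the value of leftover inventory. The earlier proofs use that separation to show that expected leftover inventory increases with the order-up-to level. We replace this step by an exchange argument. The lattice properties of Choquet integrals that we use are classical; see Schmeidler (1986), Marinacci and Montrucchio (2008), Chateauneuf and Cornet (2018) and Wang and Yu (2026). For a single distribution, our exchange inequality is a known consequence of Chebyshev's inequality (see Niculescu (2025)). Yang (2017) uses lattice conditions on ambiguity sets for a different purpose, the monotonicity of optimal prices.

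Section 2 presents the model and the properties of the certainty equivalent operator. Section 3 states and proves the main results. Auxiliary proofs and concluding remarks are in the appendix.

## 2 Model formulations

### 2.1 Joint inventory and pricing system

Let $\Omega$ be a measurable space of scenarios. An *ambiguity set* $\Theta$ is a nonempty set of probability measures on $\Omega$. For a bounded measurable payoff $X$ and a risk tolerance $R\in(0,\infty)$, put
$$\mathcal G^R_\Theta(X)=\inf_{f\in\Theta}-R\ln \mathbf E_f\,e^{-X/R},\qquad \mathcal G^\infty_\Theta(X)=\mathcal E_\Theta(X)=\inf_{f\in\Theta}\mathbf E_fX .$$

Periods are indexed backwards, so $t=T$ is the first and $t=1$ the last. Period $t$ has an ambiguity set $\Theta_t$ and a risk tolerance $R_t\in(0,\infty]$, and we write $\mathcal G_t=\mathcal G^{R_t}_{\Theta_t}$. It also has a compact price interval $\mathcal P_t$, a unit cost $c_t$ and a holding and backlogging cost $h_t$. The fixed ordering cost is $k\ge0$ and the discount factor is $\gamma\in(0,1]$.

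**Assumption 2.1** *Demand in period $t$ is $\beta_t-\alpha_tp$, where $\alpha_t\ge0$ is a constant and $\beta_t$ is a bounded nonnegative measurable function on $\Omega$. The function $h_t$ is convex, and $h_t(x)\to\infty$ as $|x|\to\infty$.*

The planner solves the following recursion, with $G_0=0$ and $F_t=-h_t+\gamma G_{t-1}$:
$$g_t(y)=\max_{p\in\mathcal P_t}\mathcal G_t\big[(p-c_t)(\beta_t-\alpha_tp)+F_t(y+\alpha_tp-\beta_t)\big],\tag{1}$$
$$G_t(x)=\max_{y\ge x}\big\{g_t(y)-k\mathbf 1_{\{y>x\}}\big\}.\tag{2}$$
This is recursion (8) of Chen and Sun (2009) for additive demand. Our $h_t$ is their modified cost $\hat h_t$, and $R_t$ is their effective risk tolerance. By induction, $G_t$ is continuous and bounded above, and $g_t$ is continuous and tends to $-\infty$ as $|y|\to\infty$. Hence the maxima are attained.

Ordering is *strictly optimal* at $x$ if $g_t(x)<\sup_{y\ge x}g_t(y)-k$, and *strictly suboptimal* if the reverse strict inequality holds. We say that period $t$ has *$n$ separated ordering regions* if there are points
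$$x_1<x_1'<x_2<\dots<x_{n-1}'<x_n$$
such that ordering is strictly optimal at each $x_i$ and strictly suboptimal at each $x_i'$. If $n\ge2$, no (s, S, p) policy is optimal from all inventory levels. Moreover, the set $A$ of any optimal (s, S, A, p) policy has at least $n-1$ components.

### 2.2 Properties of the certainty equivalent operator

**Lemma 1** *The operator $\mathcal G=\mathcal G^R_\Theta$ is monotone, concave and 1-Lipschitz in the supremum norm. It satisfies $\mathcal G(X+a)=\mathcal G(X)+a$ for constants $a$, and*
$$0\le\mathcal E_\Theta(X)-\mathcal G(X)\le(\sup X-\inf X)^2/(8R).\tag{3}$$

**Proof.** For a single distribution these facts are standard: concavity follows from Hölder's inequality, and (3) from Jensen's inequality and Hoeffding's lemma. They all pass to the infimum over $\Theta$. ■

Let $\nu(B)=\inf_{f\in\Theta}f(B)$. We call $\Theta$ a *Choquet set* if
$$\mathcal E_\Theta(X)=\int_0^\infty\nu(X>s)\,ds\quad\text{for all bounded measurable }X\ge0.\tag{4}$$
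When $\Omega$ is finite and $\Theta$ is compact, (4) says that for every ranking of the scenarios, $\Theta$ has a stochastically smallest member.

We say that $\mathcal G$ has the *exchange property for $\beta$* if
$$\mathcal G(X+Y-\delta\beta)+\mathcal G(X)\le\mathcal G(X+Y)+\mathcal G(X-\delta\beta)\tag{5}$$
whenever $\delta\ge0$, $X$ is a bounded Borel function of $\beta$, and $Y$ is a bounded nonincreasing function of $\beta$.

**Lemma 2** *The operator $\mathcal G^R_\Theta$ has the exchange property for a bounded $\beta$ in each of the following cases.*

*(a) $\Theta$ is a Choquet set and $R\in(0,\infty]$.*

*(b) Any two of the laws of $\beta$ under $\Theta$ are comparable in the likelihood ratio order, and $R\in(0,\infty]$.*

*(c) $\mathbf E_f\beta$ is the same for all $f\in\Theta$, and $R=\infty$.*

**Proof.** See Appendix B. ■

**Lemma 3** *Suppose that $\Theta$ is not a Choquet set. Then there is a finitely valued measurable $\varepsilon\ge0$ such that*
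$$v\mapsto\mathcal E_\Theta\big(\varepsilon-v\mathbf 1_{\{\varepsilon=0\}}\big)$$
*is not affine on $[0,\infty)$. There is also an event $E$ with $0<\sup_{f\in\Theta}f(E)<1$.*

**Proof.** See Appendix C. ■

## 3 Structural policies for finite horizon models

Our main result is the following dichotomy.

**Theorem 3.1** *Fix $T\ge2$, $\gamma\in(0,1]$ and $R_1,\dots,R_T\in(0,\infty]$. Consider instances satisfying Assumption 2.1.*

*(a) If every $\Theta_t$ is a Choquet set, then all $g_t$ and $G_t$ are $k$-concave, and an (s, S, p) policy is optimal.*

*(b) If $\Theta$ is not a Choquet set, there is an instance with $\Theta_1=\dots=\Theta_T=\Theta$ whose first period has $2^{\lfloor T/2\rfloor-1}+1$ separated ordering regions. Its cost and demand data depend on the period. Its demands are positive and finitely valued at every feasible price, and its holding and backlogging costs are linear with positive rates.*

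Every singleton is a Choquet set, so part (a) covers the exponential utility model of Chen et al. (2007) under Assumption 2.1. The next result shows that a common mean does not suffice under risk aversion.

**Theorem 3.2** *Fix $T$, $\gamma$ and $R_1,\dots,R_T$ as above, with $R_T<\infty$. There is an instance with the ordering regions, demand properties and cost properties of Theorem 3.1(b) in which each $\Theta_t$ has at most two members and $\mathbf E_f\beta_t$ is the same for all $f\in\Theta_t$.*

We first prove the positive result. We then give a numerical example, followed by the general construction behind both negative results.

### 3.1 Preservation of k-concavity

Appendix A recalls the definition of $k$-concavity and the facts about it that we use.

**Proposition 1** *If $\mathcal G_t$ has the exchange property for $\beta_t$ in every period, then all $g_t$ and $G_t$ are $k$-concave, and an (s, S, p) policy is optimal.*

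**Proof.** Suppose that $G_{t-1}$ is $k$-concave, so that $F_t$ is too. By Appendix A, it suffices to show that $g_t$ is $k$-concave. Drop the subscript $t$, and put
$$r(p)=(p-c)(\beta-\alpha p),\qquad X(p,z)=r(p)+F(z-\beta).$$
Then $g(y)=\max_p\mathcal G[X(p,y+\alpha p)]$, and $r$ is concave in $p$ in every scenario.

Take $y_0<y_1$, with optimal prices $p_0,p_1$, and let $z_i=y_i+\alpha p_i$. For $\lambda\in[0,1]$, a subscript $\lambda$ denotes the convex combination with weights $1-\lambda$ and $\lambda$. We must prove that
$$g(y_\lambda)\ge(1-\lambda)g(y_0)+\lambda g(y_1)-\lambda k.\tag{6}$$
There are two cases.

*(1) $z_0\le z_1$.* In every scenario,
$$X(p_\lambda,z_\lambda)\ge(1-\lambda)X(p_0,z_0)+\lambda X(p_1,z_1)-\lambda k,$$
and Lemma 1 gives (6).

*(2) $z_0>z_1$.* Then $\alpha>0$. Put $\delta=(y_1-y_0)/\alpha$, so that $0<\delta<p_0-p_1$. The prices $p_0-\delta$ and $p_1+\delta$ lie in $[p_1,p_0]$. Thus the pair $(p_1+\delta,z_1)$ is feasible at $y_0$, and the pair $(p_0-\delta,z_0)$ is feasible at $y_1$. Define
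$$X=X(p_0,z_0),\qquad Y'=r(p_0-\delta)-r(p_0),\qquad W=X(p_1+\delta,z_1)-X.$$
Up to additive constants, $Y'$ equals $-\delta\beta$, and $W$ equals
$$-(p_0-p_1-\delta)\beta-\big[F(z_0-\beta)-F(z_1-\beta)\big].$$
Regard $W$ as a function on the interval $[\inf\beta,\sup\beta]$. By (14) in Appendix A, $W(b')\le W(b)+k$ whenever $b\le b'$. Its running minimum $Y(b')=\min_{b\le b'}W(b)$ is therefore nonincreasing and satisfies
$$Y\le W\le Y+k.$$

Optimality of $p_0$ at $y_0$ gives $\mathcal G(X+Y)\le\mathcal G(X+W)\le\mathcal G(X)$. Concavity of $r$ gives $r(p_1)-r(p_1+\delta)\le Y'$, and so $X(p_1,z_1)\le X+W+Y'$. Applying (5), we obtain
$$\begin{aligned}g(y_1)&\le\mathcal G(X+Y+Y')+k\\&\le\mathcal G(X+Y')+\mathcal G(X+Y)-\mathcal G(X)+k\\&\le\mathcal G(X+Y')+k.\end{aligned}$$
Finally, $(p_0-\lambda\delta,z_0)$ is feasible at $y_\lambda$, and its payoff is at least $X+\lambda Y'$. Hence
$$g(y_\lambda)\ge(1-\lambda)\mathcal G(X)+\lambda\mathcal G(X+Y')\ge(1-\lambda)g(y_0)+\lambda\big(g(y_1)-k\big),$$
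which is (6). ■

Theorem 3.1(a) follows from Proposition 1 and Lemma 2(a). Lemma 2(c) recovers the case treated in Theorem G.2 of Chen and Sun (2009). Lemma 2(b) adds further cases, such as a binomial demand shock with an unknown success probability.

### 3.2 A two-period example

Take $T=2$, $\gamma=1$, $R_t=\infty$, $c_t=0$ and $k=100$. In the last period the price is fixed at zero, demand is $2.3$, and $h_1(x)=1000|x|$. The function $\Phi=G_1+100$ vanishes on $(-\infty,2.2]$ and satisfies
$$\Phi(2.3)=100,\qquad\Phi(x)\le\min\{100,\,1000(x-2.2)^+\}.$$
In the first period demand is $350+\varepsilon-p$ with $p\in[200,300]$, and $h_2(x)=750x^++250x^-$. There are two distributions. Under one, $\varepsilon=100$ surely. Under the other, $\varepsilon$ is $0$ or $400$ with equal probability.

Write $b=p-250$, $z=y-100+b$ and $\Delta=250z-50b$. The objective in (1) is at most
$$24900-b^2+\min\{\Delta,\ \Phi(z)/2-\Delta\},$$
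with equality for $0\le z\le100$.

- If $\Phi(z)\le0$, the minimum is nonpositive. Otherwise $z>2.2$, and the minimum is at most $\min\{25,\,50b-500\}\le b^2$. Hence $\max g_2=g_2(100)=24900$.
- At $y=91.3$, the choice $b=11$ gives $g_2(91.3)\ge24804$.
- At $y=91.8$ we have $\Delta=200(b-10.25)$. For $b\ge10.25$ we have $\Phi(z)/2\le\Delta$, and for $b\le10.25$ the function $\Delta-b^2$ is increasing. Hence $g_2(91.8)\le24900-10.25^2<24795$.

Ordering up to 100 is worth 24800. The planner therefore orders at inventory 91.8 but does not order at 91.3.

### 3.3 The general construction

Let $\varepsilon\ge0$ be measurable and finitely valued, and let $Z=\{\varepsilon=0\}$. The function
$$\Gamma(b,a)=\mathcal G_T(b\varepsilon-a\mathbf 1_Z)$$
is finite and concave on $\mathbb R^2$. For a base point $(b^\circ,a^\circ)$, the difference quotients
$$\Gamma_\tau(u,v)=\frac{\Gamma(b^\circ+\tau u,\,a^\circ+\tau v)-\Gamma(b^\circ,a^\circ)}{\tau}$$
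increase as $\tau\downarrow0$ to a concave, positively homogeneous function $\Gamma'(u,v)$.

**Proposition 2** *Fix $T\ge2$, $\gamma$ and the operators $\mathcal G_t$. Suppose that*

*(i) for some $\varepsilon$ as above and some $b^\circ,a^\circ\ge0$, the function $\Gamma'(1,\cdot)$ is not affine on $[0,\infty)$; and*

*(ii) for some event $E$ and some $\theta\in(0,1)$, we have $\sup_{f\in\Theta_t}f(E)=\theta$ for all $t<T$.*

*Then the remaining data can be chosen so that period $T$ has $2^{\lfloor T/2\rfloor-1}+1$ separated ordering regions, with demands and costs as in Theorem 3.1(b).*

**Proof.** We make the continuation value an increasing staircase. Condition (i) then lets us arrange that a higher inventory level induces a price cut so large that less stock is left over. The staircase thus appears in $g_T$ in reverse. In Steps 1–4 we allow costs $h_t$ that do not tend to infinity and read maxima as suprema. Step 5 restores Assumption 2.1.

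*Step 1: choice of a slope.* The function $\Gamma'(1,\cdot)$ is concave, nonincreasing and 1-Lipschitz. By (i), its right derivative at zero exceeds its limiting slope at $+\infty$. Choose $-\pi$ strictly between these two numbers, avoiding the countably many slopes of its linear pieces. Then $\pi\in(0,1)$, and $v\mapsto\Gamma'(1,v)+\pi v$ has a unique maximizer $\zeta$ on $\mathbb R$, with $\zeta>0$. Let $\eta$ be the maximum value, and define
$$e(u,v)=\eta u-\pi v-\Gamma'(u,v)=u\,e(1,v/u),\qquad u>0.$$
The function $e(1,\cdot)$ is convex and nonnegative, and vanishes only at $\zeta$. Consequently, for $u_j$ in a compact subset of $(0,\infty)$,
$$e(u_j,v_j)\to0\quad\Longrightarrow\quad v_j-\zeta u_j\to0.\tag{7}$$

*Step 2: a staircase.* Put
$$m=\lfloor T/2\rfloor-1,\qquad N=2^m,\qquad q=\gamma^{T-1}\big(\theta(1-\theta)\big)^m,$$
$$L=\frac1{\pi q}+\frac14,\qquad V=L+1,\qquad U=L+N.$$
For $i=1,\dots,m$, let $j_{2i}=3^iU$ and $j_{2i+1}=3^iU+2^{i-1}$. If $T$ is odd, also let $j_{T-1}=0$. Let $\xi_2,\dots,\xi_{T-1}$ be independent Bernoulli variables with mean $\theta$. With the ramp $\chi(v)=\min\{1,2v^+\}$, define
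$$\sigma(v)=\gamma^{T-1}\,\mathbf E\,\chi\Big(v-V-\sum_{t=2}^{T-1}(1+j_t\xi_t)\Big).$$
Also put $v_0=V+T-2+U\sum_{i=1}^m3^i$ and $J=[v_0-L,\,v_0+N]\subset(0,\infty)$.

Pairing the variables is von Neumann's device for extracting equally likely outcomes from a biased coin. We have
$$\sum_tj_t\xi_t=U\sum_{i=1}^m3^i(\xi_{2i}+\xi_{2i+1})+\sum_{i=1}^m2^{i-1}\xi_{2i+1}.$$
There are $N$ outcomes in which every pair sums to one. Each has probability $(\theta(1-\theta))^m$, and their ramps start at $v_0,v_0+1,\dots,v_0+N-1$. For any other outcome, uniqueness of ternary expansions shows that the first term differs from $U\sum_i3^i$ by at least $3U$, so the ramp is constant on $J$. Therefore
$$\sigma(v)=\sigma(v_0)+q\sum_{l=0}^{N-1}\chi(v-v_0-l),\qquad v\in J.$$
Let $\psi(v)=\pi(\sigma(v)-qv)$ and $\psi_0=\psi(v_0)$. It follows that
$$\begin{aligned}\psi(v_0+l)&=\psi_0&&(l=0,\dots,N),\\ \psi(v_0+l+\tfrac12)&=\psi_0+\pi q/2&&(l=0,\dots,N-1),\\ \max_J\psi=\psi(v_0-L)&=\psi_0+1+\pi q/4.\end{aligned}\tag{8}$$

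*Step 3: the instance.* Let $I=J/\zeta$, and let $\kappa\in(0,1)$ be a parameter that will tend to zero. Choose $\tau\in(0,\kappa^2]$ so small that
$$0\le\Gamma'(u,\zeta u)-\Gamma_\tau(u,\zeta u)\le\kappa^2\qquad(u\in I).\tag{9}$$
This is possible because $\Gamma_\tau(u,\zeta u)=u\,\Gamma_{\tau u}(1,\zeta)$. Set $k=\kappa\tau$ and $c_t=0$, and parametrize inventory by
$$x(v)=\kappa(a^\circ+\tau v)=\kappa a^\circ+kv.$$

In periods $t<T$ the price is fixed at zero. In period 1, demand is the constant $x(V+\frac12)$ and $h_1(x)=2x^-$. Then
$$G_1(x(v))=k\big(\chi(v-V)-1\big).$$
In periods $2\le t\le T-1$, demand is $k(1+j_t\mathbf 1_E)$ and $h_t=0$. By induction,
$$G_t(x(v))=\gamma^{t-1}k\big(\sigma_t(v)-1\big),$$
where $\sigma_t$ is continuous, nondecreasing, $[0,1]$-valued and zero for $v\le V$. Indeed, $g_t$ has this form by Lemma 1. Its oscillation is at most $k$, so $G_t=g_t$.

Since $\sigma_{t-1}$ is nondecreasing, the worst case expectation gives $E$ the weight $\theta$. Hence (3) yields
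$$\big|\sigma_t(v)-\theta\sigma_{t-1}(v-1-j_t)-(1-\theta)\sigma_{t-1}(v-1)\big|\le k/(8R_t).$$
Thus $\sigma^\kappa:=\gamma^{T-1}\sigma_{T-1}$ converges uniformly to $\sigma$ as $\kappa\to0$. Up to a constant, $\gamma G_{T-1}$ is the function $\Phi$ given by $\Phi(x(v))=k\sigma^\kappa(v)$.

In period $T$, put $p^\circ=\pi/\kappa+b^\circ$ and $d=2p^\circ-\eta-\kappa\pi q\zeta$, and take
$$\alpha_T=1,\qquad\beta_T=d+\varepsilon,\qquad\mathcal P_T=p^\circ+\tau I,\qquad h_T(x)=\frac{(1-\pi)x^++\pi x^-}{\kappa}.$$
For small $\kappa$, demand is positive at every feasible price. Represent a decision $(y,p)$ by the pair $(u,v)\in I\times\mathbb R$ with $p=p^\circ+\tau u$ and $y+p-d=x(v)$. Then
$$y=d-p^\circ+\kappa a^\circ-\tau(u-\kappa v).\tag{10}$$

Let $\Lambda(x)=\Phi(x)-x^+/\kappa$. Using $h_T(x)=(x^+-\pi x)/\kappa$, we find that the payoff inside (1) equals, up to a constant,
$$-\tau u(\eta+\kappa\pi q\zeta)-\tau^2u^2+\pi\tau v+(b^\circ+\tau u)\varepsilon+\Lambda\big(x(v)-\varepsilon\big).$$
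The function $\Lambda$ vanishes on $(-\infty,0]$. It is nonpositive everywhere, because $\Phi(x(v))>0$ forces $v>V>1$, and then $x(v)/\kappa\ge\tau\ge k$. Writing $w=v-\kappa\sigma^\kappa(v)$, we get
$$\Lambda\big(x(v)-\varepsilon\big)\le-(a^\circ+\tau w)\mathbf 1_Z.$$
Equality holds if $v\ge0$ and $x(v)$ is at most the least positive value of $\varepsilon$.

For a suitable constant $C_\kappa$, the objective in (1) can therefore be written as $C_\kappa+kK(u,v)$, where
$$K(u,v)\le\frac{\Gamma_\tau(u,w)+\pi w-\eta u}{\kappa}+\pi\big(\sigma^\kappa(v)-q\zeta u\big)-\frac{\tau u^2}{\kappa},\tag{11}$$
with equality under the same conditions. Since $\Gamma_\tau\le\Gamma'$, we have for all $(u,v)\in I\times\mathbb R$ that
$$K(u,v)\le-e(u,w)/\kappa+\pi\big(\sigma^\kappa(v)-q\zeta u\big).\tag{12}$$

*Step 4: the limit.* Fix $u\in I$. By the intermediate value theorem, some $\hat v\in[\zeta u,\zeta u+\kappa]$ satisfies $\hat v-\kappa\sigma^\kappa(\hat v)=\zeta u$. Let $y_\kappa(u)$ be the inventory level (10) belonging to $(u,\hat v)$. For small $\kappa$, equality holds in (11) at this pair. By (9) and $\tau\le\kappa^2$, we get $K(u,\hat v)\to\psi(\zeta u)$.

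Conversely, take any pairs $(u_\kappa,v_\kappa)$ along which $K$ is bounded below. By (12), $e(u_\kappa,w_\kappa)=O(\kappa)$. Since $|v_\kappa-w_\kappa|\le\kappa$, (7) gives $v_\kappa-\zeta u_\kappa\to0$. Using (12) again, with the uniform continuity of $\sigma$, we obtain
$$K(u_\kappa,v_\kappa)\le\psi(\zeta u_\kappa)+o(1).$$
Apply this first to pairs that come within $\kappa$ of the supremum of $K$. Then apply it to the optimal decision at $y_\kappa(u)$. In the second case, (10) gives $u_\kappa-u=\kappa(v_\kappa-\hat v)\to0$, because $v_\kappa$ is bounded. Together with the lower bound, these two applications prove that
$$\frac{\sup g_T-C_\kappa}{k}\to\max_J\psi,\qquad\frac{g_T(y_\kappa(u))-C_\kappa}{k}\to\psi(\zeta u).\tag{13}$$

Consider the finitely many values of $\zeta u$ listed in (8). For small $\kappa$, (10) shows that the corresponding levels $y_\kappa(u)$ occur in the reverse order. In particular, $y^*=y_\kappa((v_0-L)/\zeta)$ is the largest. By (8) and (13), for small $\kappa$,
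$$\begin{aligned}g_T(y_\kappa(u))&<g_T(y^*)-k&&\text{if }\zeta u=v_0+l,\quad l=0,\dots,N,\\ g_T(y_\kappa(u))&>\sup g_T-k&&\text{if }\zeta u=v_0+l+\tfrac12,\quad l=0,\dots,N-1.\end{aligned}$$
This gives $N+1$ separated ordering regions.

*Step 5: positive cost rates.* Fix such a $\kappa$, and add $\iota|x|$ to $h_t$ for every $t<T$. Assumption 2.1 now holds. As $\iota\downarrow0$, the perturbed functions $g_t$ and $G_t$ increase pointwise to the original ones. This follows by induction, because demands are finitely valued, $\mathcal G_t$ is continuous, and increasing limits commute with suprema. The perturbation does not increase $\sup g_T$. Hence the finitely many strict inequalities of Step 4 persist for small $\iota>0$. ■

### 3.4 Completion of the proofs

**Proof of Theorem 3.1(b).** Take $\varepsilon$ and $E$ from Lemma 3, and let $b^\circ=a^\circ=0$. By (3) and the positive homogeneity of $\mathcal E_\Theta$,
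$$\Gamma'(1,v)=\mathcal E_\Theta(\varepsilon-v\mathbf 1_Z)$$
for every value of $R_T$. Proposition 2 applies. ■

**Proof of Theorem 3.2.** Let $\Omega=\{0,1,2,3\}$ and $\varepsilon(\omega)=\omega$. Let $\Theta_T=\{f,f'\}$, where
$$f=(\tfrac16,0,\tfrac56,0),\qquad f'=(0,\tfrac23,0,\tfrac13).$$
Both distributions give $\varepsilon$ the mean $5/3$. For $t<T$ let $\Theta_t=\{f\}$, and take $E=\{0\}$.

Choose $b^\circ=R_T\ln\frac43$ and $a^\circ=R_T\ln\frac{33}{32}$. The weights $\exp\{-(b^\circ\varepsilon-a^\circ\mathbf 1_Z)/R_T\}$ are
$$\big(\tfrac{33}{32},\ \tfrac34,\ \tfrac9{16},\ \tfrac{27}{64}\big).$$
Their expectation is $41/64$ under both $f$ and $f'$. Thus $\Gamma$ is the minimum of two smooth functions that agree at $(b^\circ,a^\circ)$.

The gradient of each function there is $(\mathbf E_\mu\varepsilon,\,-\mu(Z))$, where $\mu$ is the corresponding distribution multiplied by the weights and normalized. These two distributions are $(11,0,30,0)/41$ and $(0,32,0,9)/41$. Hence
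$$\Gamma'(1,v)=\tfrac1{41}\min\{60-11v,\ 59\},$$
which has a kink at $v=1/11$. Proposition 2 applies. Its first period has $\beta_T=d+\varepsilon$, so the two means remain equal. ■

Theorem 3.1 separates the ambiguity sets in common use as follows.

**Corollary 1** *Let $\Omega$ be finite with at least three points.*

*(a) Theorem 3.1(a) applies to total variation balls and to nonempty sets of the form $\{f:\underline f\le f\le\bar f\}$. The latter include contamination sets and the sets that define conditional value-at-risk.*

*(b) Theorem 3.1(b) applies to every closed convex set $\Theta=\{f:\mathcal D(f)\le\delta\}$ such that, on the relative interior of the simplex, $\mathcal D$ is finite and strictly convex and takes values both below and above $\delta$. Examples are relative entropy, likelihood, $\chi^2$ and Euclidean balls of positive radius around a fully supported distribution, unless the ball is the whole simplex.*

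**Proof.** (a) Fix a ranking of the scenarios. For a total variation ball, move as much mass as is permitted from the highest scenarios to the lowest one. For an interval set, start from $\underline f$ and fill the scenarios up to $\bar f$ in increasing order until the total mass is one. In each case the resulting distribution maximizes the probability of every initial segment, so it is stochastically smallest.

(b) If (4) held, $\mathcal E_\Theta$ would be linear on each of the finitely many cones defined by a ranking, and $\Theta$ would be a polytope. But the simplex has dimension at least two, so infinitely many of its relative interior points satisfy $\mathcal D(f)=\delta$. By strict convexity, each is an extreme point of $\Theta$. ■

## Appendix

### A Review of k-concavity

A function $F$ is *$k$-concave* if, for all $x_0\le x_1$ and $\lambda\in[0,1]$,
$$F\big((1-\lambda)x_0+\lambda x_1\big)\ge(1-\lambda)F(x_0)+\lambda F(x_1)-\lambda k.$$
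Adding a concave function or multiplying by $\gamma\in(0,1]$ preserves this property.

We use the following result of Scarf (1960); see also Lemma 6 and Proposition 3 of Chen and Sun (2009). If $g_t$ is continuous and $k$-concave and tends to $-\infty$ as $|y|\to\infty$, then an (s, S) rule attains the maximum in (2), and $G_t$ is $k$-concave.

A $k$-concave function also satisfies
$$F(x+a)-F(x)\ge F(x'+a)-F(x')-k\qquad(x\le x',\ a\ge0).\tag{14}$$
To see this, express $x+a$ and $x'$ as convex combinations of $x$ and $x'+a$. The two weights on $x'+a$ sum to one, so adding the two defining inequalities gives (14).

### B Proof of Lemma 2

(a) For events $A$ and $B$, (4) gives
$$\nu(A\cup B)+\nu(A\cap B)=\mathcal E_\Theta(\mathbf 1_A+\mathbf 1_B)\ge\nu(A)+\nu(B).$$
Integrating over level sets, after adding a constant if necessary, shows that $\mathcal G=\mathcal E_\Theta$ is supermodular:
$$\mathcal G(X\vee X')+\mathcal G(X\wedge X')\ge\mathcal G(X)+\mathcal G(X').\tag{15}$$

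For $R<\infty$, put $\Psi(X)=-\mathcal E_\Theta(-e^{-X/R})>0$. Write $a=\Psi(X)$, $b=\Psi(X')$ and $c=\Psi(X\vee X')\le\min\{a,b\}$. The map $x\mapsto-e^{-x/R}$ is increasing, so (15) for $\mathcal E_\Theta$ gives $\Psi(X\wedge X')\le a+b-c$. Hence
$$\Psi(X\vee X')\,\Psi(X\wedge X')\le c(a+b-c)=ab-(a-c)(b-c)\le ab.$$
Thus $\mathcal G^R_\Theta=-R\ln\Psi$ also satisfies (15).

Now define
$$D(X;Y,Y')=\mathcal G(X+Y+Y')-\mathcal G(X+Y)-\mathcal G(X+Y')+\mathcal G(X).$$
This expression is symmetric in $Y$ and $Y'$, and is unchanged when constants are added to them. It satisfies
$$D(X;Y_1+Y_2,Y')=D(X;Y_1,Y')+D(X+Y_1;Y_2,Y').\tag{16}$$
For $A\subset B$ and $a,b\ge0$, apply (15) to $X$ and $X+a\mathbf 1_A-b\mathbf 1_{B^c}$. Their maximum is $X+a\mathbf 1_A$ and their minimum is $X-b\mathbf 1_{B^c}$, so
$$D(X;a\mathbf 1_A,b\mathbf 1_B)=D(X;a\mathbf 1_A,-b\mathbf 1_{B^c})\le0.$$
Up to a constant, every bounded nonincreasing function of $\beta$ is a uniform limit of nonnegative combinations of indicators of sets $\{\beta<s\}$ and $\{\beta\le s\}$. These sets are nested. By (16) and continuity, $D(X;Y,Y')\le0$ for any two such functions. Taking $Y'=-\delta\beta$ gives (5).

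(b) Let $R<\infty$, and put $\phi_0=e^{-X/R}$, $\phi_1=e^{\delta\beta/R}$ and $\phi_2=e^{-Y/R}$. The last two are positive nondecreasing functions of $\beta$. Given $f,f'\in\Theta$, relabel them $f_-,f_+$ so that the law of $\beta$ under $f_+$ is the larger in the likelihood ratio order.

Multiplying both laws by $\phi_0$ and normalizing preserves this order, which implies stochastic dominance. Let $\mu$ be the law so obtained from $f_+$. By stochastic dominance and then Chebyshev's association inequality,
$$\begin{aligned}\mathbf E_f[\phi_0\phi_1]\,\mathbf E_{f'}[\phi_0\phi_2]&\le\mathbf E_{f_-}[\phi_0]\,\mathbf E_{f_+}[\phi_0]\,\mathbf E_\mu[\phi_1]\,\mathbf E_\mu[\phi_2]\\&\le\mathbf E_{f_-}[\phi_0]\,\mathbf E_{f_+}[\phi_0\phi_1\phi_2].\end{aligned}$$
Taking suprema and applying $-R\ln$ gives (5). The case $R=\infty$ follows by letting $R\to\infty$ and using (3).

(c) If the common mean is $\bar\beta$, then $\mathcal E_\Theta(X-\delta\beta)=\mathcal E_\Theta(X)-\delta\bar\beta$ for every $X$. So (5) holds with equality. ■

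### C Proof of Lemma 3

Suppose that the function in the lemma is affine for every finitely valued $\varepsilon\ge0$. Adding $v$ shows that $v\mapsto\mathcal E_\Theta(\varepsilon+v\mathbf 1_{\{\varepsilon>0\}})$ is affine on $[0,\infty)$. Dividing by $v$ and letting $v\to\infty$ identifies its slope as $\nu(\varepsilon>0)$.

Let $X\ge0$ be finitely valued, with least positive value $a$. For $0\le v<a$, the function $\varepsilon=X-v\mathbf 1_{\{X>0\}}$ has the same zero set as $X$. Hence $\mathcal E_\Theta(X)=\mathcal E_\Theta(\varepsilon)+v\,\nu(X>0)$. Letting $v\uparrow a$ gives
$$\mathcal E_\Theta(X)=\mathcal E_\Theta\big((X-a)^+\big)+a\,\nu(X>0).$$
Induction on the number of positive values proves (4) for finitely valued $X$. Both sides of (4) are 1-Lipschitz in $X$, so $\Theta$ is a Choquet set. This proves the first claim by contraposition.

For the second claim, take $\varepsilon$ from the first. Suppose that $\sup_ff(B)\in\{0,1\}$ for every level set $B$ of $\varepsilon$. Then $\mathcal E_\Theta(\varepsilon-v\mathbf 1_{\{\varepsilon=0\}})$ is the least value of its argument over the level sets with $\sup_ff(B)=1$. For $v\ge0$ this equals $-v$ if $\{\varepsilon=0\}$ is one of those sets, and is constant otherwise. In both cases it is affine, a contradiction. ■

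### D Concluding remarks and additional discussions

Theorem 3.1 classifies ambiguity sets when the demand attached to each scenario is part of the instance. For one fixed assignment of demands, a set that is not a Choquet set may still yield (s, S, p) policies, as Lemma 2(b) and (c) show. In that setting Proposition 1 gives a sufficient condition and Proposition 2 gives an obstruction. We have not shown that the two exhaust all cases.

The instances of Proposition 2 have time dependent data on widely different scales, and the price is a decision only in the first period. They show that no polynomial in $T$ bounds the number of components of $A$. They do not show that (s, S, p) policies lose much on typical data, and they are consistent with the stationary infinite horizon theorem of Chen and Sun (2009).

Finally, Proposition 1 uses only monotonicity, concavity, the rule $\mathcal G(X+a)=\mathcal G(X)+a$, and the exchange property. By Appendix B, it therefore holds for any operator that has the first three properties and satisfies (15).
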